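\documentclass{amsart}
\usepackage{amsmath,amssymb,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\TV}{d_{TV}}
\newcommand{\KL}[2]{D_{KL}\left(#1\,\|\,#2\right)}
\newcommand{\tr}{\operatorname{tr}}

\title[Two prior draws per step suffice]{Two Prior Draws per Step Suffice: Optimal Posterior Sampling from the Convex Nested Monte Carlo Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Neural likelihood approximation, infinite dimensional Bayesian inverse problem, nested Monte Carlo, resampling, hypercontractivity}

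\begin{document}

\begin{abstract}
Un-normalized likelihoods can be learned from joint samples by minimizing a convex objective whose normalizing constant is replaced by an average over $M$ prior draws. The resulting bias is usually removed by letting $M\to\infty$, and $M$ has to be exponential in the information carried by the measurement. We show that at fixed $M$ the same objective solves a different problem exactly. For any ensemble of $M$ candidates, with arbitrary dependence, its minimizer over potentials with values in $[0,B]$ gives the resampling weights with the smallest total variation error in that class. Up to $(\log M)/B$, no other selection rule does better. We then prove that $M=2$ is enough. For a Gaussian prior on a Hilbert space and any measurable likelihood, a sequence of learned choices between two pCN proposals samples the posterior, up to a perturbation of relative variance $\delta$, in $O((I_\eta+\log\frac1\eta)\log\frac1\delta)$ steps. Here $I_\eta$ is an upper quantile of the information density, and each step adds an error $O(\eta)$ to the training error. No dimension, smoothness or log-concavity enters. The order $I_\eta\log\frac1\delta$ is optimal for samplers of this form.
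\end{abstract}

\maketitle

\section{Introduction}

In many Bayesian inverse problems the forward model and the noise are accessible only through pairs $(x,y)$ of an unknown and its measurement. The aim is to turn a collection of such pairs into a method that samples the posterior for a new measurement. When the unknown is a function, the guarantees should not depend on its discretization.

Schneider, Helin and Taghizadeh \cite{SHT} learn an un-normalized negative log-likelihood by minimizing the expected Kullback--Leibler (KL) divergence between posteriors. Their objective is convex, and its normalizing constant is estimated from $M$ prior draws per training pair. They prove consistency in finite dimensions as $M$ and the number of pairs tend to infinity. The choice of $M$ and the infinite-dimensional case are left open.

The choice of $M$ is a serious obstacle. An informative measurement concentrates the posterior on a set of exponentially small prior mass, which a feasible number of prior draws will miss. We show that the objective can nevertheless be used unchanged, with $M=2$, if its minimizer is used as a rule for choosing among candidates.

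\subsection{State of the art}

The bias of nested Monte Carlo and of Monte Carlo maximum likelihood is analysed in \cite{Rainforth,RiouDurand}. Contrastive objectives add the observed point to the inner sample and are consistent at fixed $M$ \cite{MaCollins,Miller}. They return a density ratio, from which the posterior still has to be sampled. Resampling $M$ prior draws with the exact ratio has a bias of order $1/M$, which can be reduced by modifying the weights \cite{Skare}. Importance sampling needs a number of draws that is exponential in the KL-divergence \cite{CD}, and worst-case bounds for general selection rules are given in \cite{BP}.

The laws that can be obtained by selecting a point from a random set were characterized by Artstein \cite{Artstein}. For independent draws the criterion is known in auction theory as Border's theorem \cite{Border}. On finite alphabets, the optimal selection error appears in work on speculative decoding \cite{Hu}, where Thomas and Pal \cite{ThomasPal} compute near-optimal softmax rules by convex minimization. Proportional allocation \cite{AMZ} and the link between choice models and matrix scaling \cite{QGU} rest on the same entropic duality. These works are the closest predecessors of Section~\ref{s:ensembles}.

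Splitting a hard density ratio into easy ones is the idea behind telescoping estimators \cite{Rhodes} and diffusion models. Selecting one of several noise vectors in each diffusion step is used for guidance and compression \cite{SVDD,DDCM}. Standard error bounds for diffusion samplers, including information-theoretic ones, decay algebraically in the number of steps \cite{Chen23,Benton,ReevesPfister}. Recent samplers have polylogarithmic cost in the accuracy, with bounds in terms of the ambient or intrinsic dimension \cite{CCDR}. We are not aware of an earlier bound that combines logarithmic dependence on the accuracy with dependence on the problem through its information density alone, or of a matching lower bound.

\subsection{The problem setting}

Let $H$ be a separable Hilbert space. The pair $(x,y)\in H\times\R^m$ has law $\lambda$, with marginals $\mu$ (the prior) and $\pi$. We assume that the posterior $\mu^y$ has a jointly measurable density
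\[
r(x,y)=\frac{d\mu^y}{d\mu}(x)=\frac{e^{-L(x;y)}}{Z(y)},
\]
where $L$ is the negative log-likelihood. Thus $\lambda=r\,(\mu\otimes\pi)$. We write $\TV(P,Q)=\sup_S(P(S)-Q(S))$. If $Q$ has $y$-marginal $\pi$ and conditionals $Q^y$, then $\TV(\lambda,Q)=\E^\pi\TV(\mu^y,Q^y)$ is the expected posterior error.

The mutual information and the upper quantiles of the information density $\log r$ are
\[
I=\E^\lambda\log r,\qquad I_\eta=\min\{D\ge0:\ \lambda(\log r>D)\le\eta\},\quad 0<\eta<1.
\]
The objective of \cite{SHT} is $\Phi(f)=\E^\lambda f+\E^\pi\log\E^\mu e^{-f}$. With $M$ inner draws $x^1,\dots,x^M$, its nested estimator has expectation
\begin{equation}\label{eq:PhiM}
\Phi_M(f)=\E f(x,y)+\E\log\Big(\frac1M\sum_{j=1}^Me^{-f(x^j,y)}\Big).
\end{equation}
This functional is convex. We study it on the convex set $\F_B$ of all measurable $f:H\times\R^m\to[0,B]$, where $B>0$. The letters $c,C$ denote positive absolute constants.

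\subsection{Our contribution}

Our results are the following.
\begin{itemize}
\item Theorem~\ref{thm:ensemble} identifies what $\Phi_M$ learns at fixed $M$. Select $x^j$ with probability proportional to $e^{-f(x^j,y)}$. Then the minimizer of the convex functional $\Phi_M$ on $\F_B$ also minimizes the total variation error of the selected point. The candidates may depend on $y$ and on each other, and no density of theirs is needed.
\item Theorem~\ref{thm:main} is the main result. For a Gaussian prior and an arbitrary likelihood,
\[
T=O\Big(\big(I_\eta+\log\tfrac1\eta\big)\log\tfrac1\delta\Big)
\]
choices between two candidates, each trained with \eqref{eq:PhiM} at $M=2$, sample a $\delta$-perturbation of the posterior with error $5T\eta$ plus a training error. The number of prior draws falls from exponential to linear in the information.
\item Theorem~\ref{thm:lower} shows that the product of the information and $\log(1/\delta)$ is necessary in general, for all step sizes and all choice rules.
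\item Theorem~\ref{thm:consistency} gives a finite-sample bound. It implies consistency with $M=2$ on Hilbert spaces, for every problem with a Gaussian prior and finite mutual information.
\end{itemize}
The main new tool is a dimension-free Gaussian inequality, Lemma~\ref{lem:key}. It shows that two proposals can carry one noisy version of the posterior to the next, with an exponentially small error.

Section~\ref{s:ensembles} treats general ensembles, Section~\ref{s:two} the two-candidate sampler and Section~\ref{s:data} learning from finite data. Section~\ref{s:concl} concludes. The longer proofs are in the appendices.

\section{The finite-ensemble objective and main properties}\label{s:ensembles}

In this section the prior is arbitrary. We first define the best error that a selection from an ensemble can have, and then show that minimizing $\Phi_M$ attains it as $B\to\infty$.

\subsection{Ensembles and selection rules}

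\begin{definition}
An \emph{ensemble} of size $M\ge2$ is a random element $(x^1,\dots,x^M)$ of $H^M$, defined jointly with $(x,y)\sim\lambda$. A \emph{selection rule} $w=(w_1,\dots,w_M)$ is a probability vector that depends measurably on $(x^1,\dots,x^M,y)$. The selected point and the measurement have the joint law
\[
Q_w(S)=\E\sum_{j=1}^Mw_j1_S(x^j,y).
\]
A potential $f$ defines the rule $w^f_j\propto e^{-f(x^j,y)}$, and we write $Q_f$ for $Q_{w^f}$. The \emph{defect} of the ensemble is
\[
\Delta=\sup_{S\subset H\times\R^m}\Big\{\lambda(S)-\Prob\big((x^j,y)\in S\text{ for some }j\big)\Big\}\ge0,
\]
where $S$ ranges over measurable sets.
\end{definition}

The ensemble could consist of prior draws, of the states of an unconverged Markov chain, or of the output of any approximate solver applied to $y$. We define $\Phi_M$ by \eqref{eq:PhiM} in all cases. The condition $\Delta=0$ is Artstein's inequality. For independent prior draws it takes Border's form $\mu^y(S)\le1-(1-\mu(S))^M$.

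\subsection{Main properties}

The following identity takes the place of \cite[Lemma 2.7]{SHT}.

\begin{lemma}\label{lem:identity}
For every selection rule $w$ and every bounded $f$,
\[
\Phi_M(f)=\int f\,d(\lambda-Q_w)-R(w)+\E\KL{w}{w^f},
\]
where $R(w)=\E\sum_jw_j\log(Mw_j)\ge0$.
\end{lemma}

\begin{proof}
With $f_j=f(x^j,y)$ we have $\KL{w}{w^f}=\sum_jw_j\log(Mw_j)+\sum_jw_jf_j+\log(M^{-1}\sum_je^{-f_j})$. Take expectations.
\end{proof}

\begin{theorem}\label{thm:ensemble}
For every ensemble and every $B>0$, the functional $\Phi_M$ has a minimizer on $\F_B$. Any minimizer $f_B$ has the following properties.
\begin{enumerate}
\item[(i)] $\TV(\lambda,Q_{f_B})=\min_{f\in\F_B}\TV(\lambda,Q_f)$.
\item[(ii)] Every selection rule satisfies $\TV(\lambda,Q_w)\ge\Delta$, and $\TV(\lambda,Q_{f_B})\le\Delta+(\log M)/B$.
\item[(iii)] $\E\KL{w^{f_B}}{w^f}\le\Phi_M(f)-\Phi_M(f_B)$ for all $f\in\F_B$.
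\end{enumerate}
Moreover, the infimum of $\Phi_M$ over all bounded potentials is finite if and only if $\Delta=0$. In that case every bounded $f$ satisfies
\begin{equation}\label{eq:KLbound}
\KL{\lambda}{Q_f}\le\Phi_M(f)-\inf\Phi_M.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1: Existence and optimality condition.}
Let $\bar\lambda$ be the sum of $\lambda$ and the laws of the pairs $(x^j,y)$. The functional $\Phi_M$ is convex and $1$-Lipschitz in $L^1(\bar\lambda)$. It is therefore weakly lower semicontinuous on the weakly compact set $\F_B\subset L^2(\bar\lambda)$, and a minimizer exists.

Put $Q=Q_{f_B}$ and $\tau=\TV(\lambda,Q)$. Differentiation along the segment from $f_B$ to $f$ gives
\begin{equation}\label{eq:foc}
\int(f-f_B)\,d(\lambda-Q)\ge0\qquad\text{for all }f\in\F_B.
\end{equation}
So $f_B$ minimizes $\int f\,d(\lambda-Q)$ over $\F_B$. Both parts of the Jordan decomposition of $\lambda-Q$ have mass $\tau$. Hence
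\begin{equation}\label{eq:kkt}
f_B=0\quad(\lambda-Q)^+\text{-a.e.},\qquad f_B=B\quad(\lambda-Q)^-\text{-a.e.},\qquad\int f_B\,d(\lambda-Q)=-B\tau.
\end{equation}
Apply Lemma~\ref{lem:identity} with $w=w^{f_B}$ to $f$ and to $f_B$, and subtract. With \eqref{eq:foc} this proves (iii).

\textbf{Step 2: Proof of (i).}
Given $f\in\F_B$, let $S=\{f>f_B\}\cup\{f_B=0\}$. Then $f\ge f_B$ on $S$ and $f\le f_B$ off $S$. Replacing $f_B$ by $f$ thus cannot increase the total weight of the candidates in $S$, so $Q_f(S)\le Q(S)$. The set $S$ contains $\{f_B=0\}$ and is disjoint from $\{f_B=B\}$. By \eqref{eq:kkt},
\[
\lambda(S)-Q_f(S)\ge\lambda(S)-Q(S)=\tau.
\]

\textbf{Step 3: Proof of (ii).}
The selected pair can lie in $S$ only if some candidate does. This gives the lower bound. For $f\in\F_B$ we have
\begin{align*}
\Phi_M(f)+\log M&\ge\E f(x,y)-\E\min_jf(x^j,y)\\
&=\int_0^B\Big[\Prob\big(\min_jf(x^j,y)\le s\big)-\lambda(f\le s)\Big]ds\ \ge\ -B\Delta.
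\end{align*}
Lemma~\ref{lem:identity} and \eqref{eq:kkt} give $\Phi_M(f_B)\le-B\tau$. Altogether
\begin{equation}\label{eq:sandwich}
-B\Delta-\log M\le\Phi_M(f_B)\le-B\tau\le-B\Delta,
\end{equation}
which proves (ii).

\textbf{Step 4: The limit $B\to\infty$.}
Adding a constant to $f$ changes neither $\Phi_M(f)$ nor $Q_f$. So \eqref{eq:sandwich} shows that $\inf\Phi_M$ is finite exactly when $\Delta=0$. In that case $Q_{f_B}\to\lambda$ in total variation. For a bounded $f\ge0$ and all large $B$, (iii) and the data processing inequality give $\KL{Q_{f_B}}{Q_f}\le\Phi_M(f)-\inf\Phi_M$. Lower semicontinuity of the KL-divergence yields \eqref{eq:KLbound}.
\end{proof}

\subsection{Independent prior draws}

For the ensemble of \cite{SHT}, resampling becomes exact at a finite $M$ when $\log r$ is bounded. This $M$ is, however, exponentially large.

\begin{proposition}\label{prop:iid}
Let $x^1,\dots,x^M\sim\mu$ be independent of each other and of $y$.
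\begin{enumerate}
\item[(i)] If $|\log r|\le D$, $B\ge2D+3$ and $M\ge128(1+D)e^D$, then $Q_{f_B}=\lambda$. In contrast, $Q_L\neq\lambda$ unless $r=1$ almost everywhere.
\item[(ii)] For every problem and every selection rule, $\TV(\lambda,Q_w)\ge\E^\lambda(1-M/r)_+$.
\end{enumerate}
\end{proposition}

In case (i), the bias of the nested objective cancels the bias of resampling, and the learned potential is a better weight than the true likelihood.

\begin{remark}
Let $f=-\log r$, which differs from $L$ by a function of $y$, and let $I<\infty$. For $t>0$, Jensen's inequality gives
\[
\Phi_M(tf)\le-tI+t\,\E\log\sum_jr(x^j,y)\le t(\log M-I).
\]
For Gaussian noise, the factor $t$ divides the noise covariance by $t$. If $M<e^I$, the objective therefore tends to $-\infty$ as the fitted noise level tends to zero, even with the correct forward map. This may be relevant to the failure of the calibrated residual approximation in \cite[Section 4.2]{SHT}; we have not examined that experiment.
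\end{remark}

\section{A sampler with two candidates per step}\label{s:two}

We now replace one selection from exponentially many candidates by a short sequence of selections from two.

\subsection{Assumptions}

\begin{assumption}\label{ass:gauss}
The prior is a centred Gaussian measure $\mu=\N(0,\mathcal C)$ on $H$.
\end{assumption}

Nothing further is assumed about the likelihood. Priors that are measurable images of a Gaussian variable can thus be treated in that variable, provided it is recorded in the training data.

For $\rho\in[0,1]$ and an independent $\xi\sim\mu$, let
\[
x_\rho=\rho x+\sqrt{1-\rho^2}\,\xi,\qquad U_\rho g(z)=\E\,g\big(\rho z+\sqrt{1-\rho^2}\,\xi\big).
\]
The operators $U_\rho$ are self-adjoint on $L^2(\mu)$ and satisfy $U_aU_b=U_{ab}$. The law $\lambda_\rho$ of $(x_\rho,y)$ has density $U_\rho r$ with respect to $\mu\otimes\pi$, where $U_\rho$ acts on the first variable. In particular $\lambda_0=\mu\otimes\pi$ and $\lambda_1=\lambda$. We have $\E\|x_{1-\delta}-x\|^2=2\delta\tr\mathcal C$. By strong continuity of $U_\rho$ on $L^1$, also $\TV(\lambda_{1-\delta},\lambda)\to0$ as $\delta\to0$.

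\subsection{The sampler and its error}

Fix $\delta\in(0,1)$ and an integer $T\ge1$, and set
\[
\rho_k=1-\delta^{k/T}\quad(0\le k\le T+1),\qquad a_k=\rho_k/\rho_{k+1}\quad(1\le k\le T).
\]

\begin{definition}\label{def:sampler}
Given $y$ and potentials $f_1,\dots,f_T$, draw $z_0\sim\mu$. For $k=1,\dots,T$, draw independent $\xi^1,\xi^2\sim\mu$ and form the two preconditioned Crank--Nicolson (pCN) proposals \cite{Cotter}
\begin{equation}\label{eq:proposals}
z^j=a_kz_{k-1}+\sqrt{1-a_k^2}\,\xi^j,\qquad j=1,2.
\end{equation}
Set $z_k=z^j$ with probability proportional to $e^{-f_k(z^j,y)}$. For $y\sim\pi$, the law of $(z_T,y)$ is denoted by $\hat\lambda$.
\end{definition}

The sampler uses $2T+1$ prior draws and $2T$ evaluations of a potential. It needs no derivatives and no normalizing constants. The potential $f_k$ is trained with
\begin{equation}\label{eq:Phik}
\Phi^{(k)}(f)=\E f(x_{\rho_k},y)+\E\log\Big(\frac12\sum_{j=1}^2\exp\Big(-f\big(a_kx_{\rho_{k-1}}+\sqrt{1-a_k^2}\,\xi^j,\,y\big)\Big)\Big).
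\end{equation}
This is \eqref{eq:PhiM} for the target $\lambda_{\rho_k}$ and an ensemble of two dependent candidates. The $T$ convex problems are decoupled, and they involve only joint samples and prior draws. We measure the training error by
\[
\mathcal E_k=\Phi^{(k)}(f_k)-\min_{\F_B}\Phi^{(k)}.
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:gauss} hold. Let $\eta\in(0,1/e]$, $B\ge1/\eta$ and
\begin{equation}\label{eq:T}
T\ge10^4\Big(I_\eta+\log\frac1\eta\Big)\log\frac1\delta.
\end{equation}
Then, for all $f_1,\dots,f_T\in\F_B$,
\[
\TV(\hat\lambda,\lambda_{1-\delta})\le5T\eta+\Big(\frac12\sum_{k=1}^T\mathcal E_k\Big)^{1/2}.
\]
\end{theorem}

A selection from two candidates has density at most two with respect to the proposal, so it cannot reproduce even a shifted Gaussian transition. We therefore do not try to simulate the time reversal of the noising process. Theorem~\ref{thm:ensemble} allows us to match its marginals directly, once the defect of the ensemble in \eqref{eq:Phik} is known to be small. The next lemma, proved in Appendix~\ref{app:gauss}, provides this.

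\begin{lemma}\label{lem:key}
Let $\ell\ge1$ and $T\ge10^4\ell\log(1/\delta)$. Let $G,\varphi:H\to[0,1]$ be measurable, let $1\le k\le T$, and put $u=U_{a_k}\varphi$. Then
\[
\int(U_{\rho_k}G)\,\varphi\,d\mu\le\int(U_{\rho_{k-1}}G)\,(2u-u^2)\,d\mu+3e^{-\ell}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\nu_k=\lambda_{\rho_k}$.

\textbf{Step 1: Each defect is at most $4\eta$.}
Let $D=I_\eta$ and $\ell=D+\log(1/\eta)\ge1$. The function $G=e^{-D}r\,1_{\{\log r\le D\}}$ takes values in $[0,1]$. The remainder $r-e^DG$ is non-negative and has $(\mu\otimes\pi)$-integral at most $\eta$.

Fix $S\subset H\times\R^m$ and let $u=U_{a_k}1_S$. Given $(x_{\rho_{k-1}},y)=(z,y)$, the two candidates in \eqref{eq:Phik} fall in $S$ independently, each with probability $u(z,y)$. At least one of them does so with total probability $\int(2u-u^2)\,d\nu_{k-1}$. Applying Lemma~\ref{lem:key} for each $y$ gives
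\[
\nu_k(S)\le\eta+e^D\int(U_{\rho_k}G)1_S\,d(\mu\otimes\pi)\le\eta+\int(2u-u^2)\,d\nu_{k-1}+3e^{D-\ell}.
\]
Since $e^{D-\ell}=\eta$, the claim follows.

\textbf{Step 2: One-step estimates.}
Let $\hat P_k$ be the Markov kernel on $H\times\R^m$ given by step $k$ of the sampler; it leaves $y$ unchanged. Let $P_k$ be the same kernel with $f_k$ replaced by a minimizer of $\Phi^{(k)}$ on $\F_B$. Theorem~\ref{thm:ensemble}(ii) gives
\begin{equation}\label{eq:stepTV}
\TV(\nu_{k-1}P_k,\nu_k)\le4\eta+(\log2)/B\le5\eta.
\end{equation}
The two kernels use the same proposals and differ only in their weights. Theorem~\ref{thm:ensemble}(iii) and data processing give
\begin{equation}\label{eq:stepKL}
\int\KL{P_k(\zeta,\cdot)}{\hat P_k(\zeta,\cdot)}\nu_{k-1}(d\zeta)\le\mathcal E_k.
\end{equation}

\textbf{Step 3: Accumulation of errors.}
Starting from $\underline\nu_0=\tilde\nu_0=\hat\nu_0=\nu_0$, define
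\[
\underline\nu_k=(\underline\nu_{k-1}P_k)\wedge\nu_k,\qquad
\tilde\nu_k=\underline\nu_{k-1}P_k+(\tilde\nu_{k-1}-\underline\nu_{k-1})\hat P_k,\qquad
\hat\nu_k=\hat\nu_{k-1}\hat P_k.
\]
Then $\hat\nu_T=\hat\lambda$. By induction, $\tilde\nu_k$ is a probability measure and $\underline\nu_k\le\tilde\nu_k\wedge\nu_k$. Since $\underline\nu_{k-1}P_k\le\nu_{k-1}P_k$, \eqref{eq:stepTV} shows that $\underline\nu_k$ loses mass at most $5\eta$ in each step. Hence $\TV(\tilde\nu_T,\nu_T)\le5T\eta$.

Next, $\tilde\nu_k$ is the image of $\tilde\nu_{k-1}$ under the kernel $\alpha P_k+(1-\alpha)\hat P_k$, where $\alpha=d\underline\nu_{k-1}/d\tilde\nu_{k-1}\in[0,1]$. The chain rule, data processing and convexity of the KL-divergence yield
\[
\KL{\tilde\nu_k}{\hat\nu_k}\le\KL{\tilde\nu_{k-1}}{\hat\nu_{k-1}}+\int\KL{P_k(\zeta,\cdot)}{\hat P_k(\zeta,\cdot)}\underline\nu_{k-1}(d\zeta).
\]
The last term is at most $\mathcal E_k$ by \eqref{eq:stepKL}. Sum over $k$, and use Pinsker's inequality and the triangle inequality.
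\end{proof}

For Lipschitz forward maps with Gaussian noise, as in \cite[Example 2.1]{SHT}, all quantities are explicit and the perturbation can be removed. We write $\|v\|_\Gamma=|\Gamma^{-1/2}v|$.

\begin{corollary}\label{cor:lip}
Let Assumption~\ref{ass:gauss} hold, and let $y$ be $A(x)$ plus independent $\N(0,\Gamma)$ noise. Suppose that $\|A(x)-A(x')\|_\Gamma\le C_A\|x-x'\|$, and put $\kappa=C_A^2\tr\mathcal C>0$. For $\varepsilon\in(0,1/2]$ choose
\[
\delta=\frac{\varepsilon^2}{1+\kappa},\qquad
T=\Big\lceil C\Big(m\log(2+\kappa)+\log\frac1\varepsilon\Big)\log\frac1\delta\Big\rceil,\qquad B=\frac{5T}\varepsilon,
\]
with a sufficiently large absolute constant $C$. Then $\TV(\hat\lambda,\lambda)\le2\varepsilon+(\frac12\sum_k\mathcal E_k)^{1/2}$.
\end{corollary}

The number of steps is polylogarithmic in the noise level, the Lipschitz constant and the accuracy, however many modes the posterior has. For comparison, let $\mu$ be standard Gaussian on $\R^m$, let $A$ be the identity and let the noise be white with level $\sigma$. Then $\log r$ is symmetrically distributed about $I=\frac m2\log(1+\sigma^{-2})$. By Proposition~\ref{prop:iid}(ii), a single selection from prior draws needs $M>\frac12(1+\sigma^{-2})^{m/2}$ to reach an error below $1/4$.

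\subsection{Optimality}

A \emph{two-candidate scheme} is a procedure as in Definition~\ref{def:sampler} with two generalizations. The numbers $a_1,\dots,a_T\in[0,1]$ in \eqref{eq:proposals} are arbitrary but deterministic. Each choice may be any randomized function of $y$ and of the draws made so far. Both may be tailored to the problem.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:gauss}, every two-candidate scheme satisfies $\TV(\hat\lambda,\lambda)\ge\E^\lambda(1-2^T/r)_+$.
\item[(ii)] For every integer $n\ge C$ and every $\delta\le1/4$ there is a problem with a Gaussian prior and $\log r\le n$ for which every two-candidate scheme with $\TV(\hat\lambda,\lambda_{1-\delta})\le1/20$ has
\[
T\ge c\,n\log(1/\delta).
\]
\end{enumerate}
\end{theorem}

If $\log r\le n$ and $n\ge\max\{C,\log\log(1/\delta)\}$, then Theorem~\ref{thm:main} with $\eta=e^{-2n}$ and exact minimizers reaches the error $1/20$ in $\lceil3\cdot10^4\,n\log(1/\delta)\rceil$ steps. In this range the worst-case number of steps is thus determined up to an absolute constant, and the convex objective attains it.

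\section{Consistency and data-driven methods}\label{s:data}

We now replace expectations by averages over $N$ training pairs, keeping $M$ fixed.

\subsection{Assumptions}

\begin{assumption}\label{ass:class}
The class $\F\subset\F_B$ is countable and has pseudo-dimension at most $d$, where $d\ge1$. That is, the sets $\{(\zeta,t):f(\zeta)\ge t\}$, $f\in\F$, have VC dimension at most $d$.
\end{assumption}

Countability only avoids measurability questions. An example is a ReLU architecture with rational weights that acts on $y$ and finitely many coordinates of $x$, with output clipped to $[0,B]$; see \cite{AB}.

\subsection{Data-driven methods}

Given $N$ independent copies of $(x,y,x^1,\dots,x^M)$, let
\[
\Phi_{M,N}(f)=\frac1N\sum_{i=1}^N\Big[f(x_i,y_i)+\log\Big(\frac1M\sum_{j=1}^Me^{-f(x_i^j,y_i)}\Big)\Big].
\]
For independent prior draws this is the estimator of \cite{SHT}. Let $\hat f$ minimize $\Phi_{M,N}$ over $\F$ up to the tolerance $B/N$.

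\begin{lemma}\label{lem:erm}
Under Assumption~\ref{ass:class}, for every ensemble,
\[
\E\,\Phi_M(\hat f)\le\inf_\F\Phi_M+CB\sqrt{d\log(MN)/N}.
\]
\end{lemma}

\subsection{Consistency}

Let each $f_k$ be obtained in this way from \eqref{eq:Phik}. The same $N$ pairs $(x_i,y_i)$ may be used for all $k$. The approximation errors are $\mathcal A_k=\inf_\F\Phi^{(k)}-\min_{\F_B}\Phi^{(k)}$.

\begin{theorem}\label{thm:consistency}
Under the hypotheses of Theorem~\ref{thm:main} and Assumption~\ref{ass:class},
\begin{equation}\label{eq:finite}
\E\,\TV(\hat\lambda,\lambda_{1-\delta})\le5T\eta+\Big(\frac12\sum_{k=1}^T\mathcal A_k+CTB\sqrt{\frac{d\log(2N)}N}\Big)^{1/2}.
\end{equation}
Suppose only that Assumption~\ref{ass:gauss} holds and $I<\infty$. Then for every $\varepsilon>0$ there are $\delta,T,B$ and a clipped ReLU architecture $\F$ such that $\limsup_{N\to\infty}\E\,\TV(\hat\lambda,\lambda)\le\varepsilon$.
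\end{theorem}

The condition $I<\infty$ holds under the growth assumptions of \cite{SHT}, by their Lemma 2.7. With $B=1/\eta=5T/\varepsilon$, the estimation term in \eqref{eq:finite} is small for a sample size that is polynomial in $T$, $d$ and $1/\varepsilon$.

\section{Conclusions}\label{s:concl}

At a fixed inner sample size, the nested Monte Carlo objective learns an optimal way to select from its own ensemble. This holds for arbitrary dependent ensembles. For Gaussian priors, two pCN proposals per step are enough to follow the noisy posteriors, and the number of steps is of optimal order. The same objective thus gives a consistent posterior sampler on Hilbert spaces with $M=2$.

The step bounds count prior draws and evaluations of learned potentials. As with score-based bounds for diffusion models, they do not say how large a network must be to make the errors $\mathcal A_k$ small. That depends on the problem and may be prohibitive. We have not optimized the constant in \eqref{eq:T} or the rate in \eqref{eq:finite}, and we report no numerical experiments. It remains open how much can be gained from step sizes that depend on $y$ or on the current state.

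\appendix

\section{Auxiliary results}\label{app:gauss}

Here $\gamma$ is the standard Gaussian measure on $\R^n$, the operators $U_s$ are defined with respect to $\gamma$, and $G_s=U_sG$. The first lemma is a form of the level-one inequality \cite{ODonnell}.

\begin{lemma}\label{lem:gradient}
Let $G:\R^n\to[0,1]$ be measurable, $0<s<1$ and $\ell\ge1$. Then
\[
\frac1s|\nabla G_s|\le\frac1{\sqrt{1-s}}\min\big\{1,\ 2\sqrt\ell\,G_s+e^{-\ell}\big\}.
\]
\end{lemma}

\begin{proof}
Fix $z$ and a unit vector $v$. Put $g=G(sz+\sqrt{1-s^2}\,\xi)$ and $p=\E g=G_s(z)$. Differentiating the Gaussian kernel gives
\[
\partial_vG_s(z)=\frac s{\sqrt{1-s^2}}\,\E[g\langle\xi,v\rangle].
\]
We may assume $p>0$. Let $b=\E[g\langle\xi,v\rangle]/p$. Jensen's inequality for the probability density $g/p$ yields
\[
e^{b^2}\le p^{-1}\E[ge^{b\langle\xi,v\rangle}]\le p^{-1}e^{b^2/2}.
\]
Hence $|bp|\le p\sqrt{2\log(1/p)}$. This is always at most $\sqrt p\le1$, and so at most $e^{-\ell}$ if $p<e^{-2\ell}$. If $p\ge e^{-2\ell}$, it is at most $2\sqrt\ell\,p$.
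\end{proof}

We use the hypercontractive inequalities of Nelson \cite{Nelson} and Borell \cite{Borell} in their two-function form. Let $X,X'$ be jointly Gaussian standard vectors with cross-covariance $\theta$ times the identity, where $0\le\theta<1$. Then all measurable $g,\psi\ge0$ satisfy
\begin{equation}\label{eq:hyper}
\|g\|_{1-\theta}\|\psi\|_{1-\theta}\le\E\,g(X)\psi(X')\le\|g\|_{1+\theta}\|\psi\|_{1+\theta},
\end{equation}
where $\|g\|_p=(\int g^p\,d\gamma)^{1/p}$. The next proof compares two correlations by conditioning on a common Gaussian component, a device also used in \cite{Hadar}.

\begin{lemma}\label{lem:time}
Let $G,\psi:\R^n\to[0,1]$ be measurable, $\ell\ge1$ and $0\le\rho\le s<1$. If $\theta=(s-\rho)/(1-\rho)$ satisfies $\theta\ell\le1/2$, then
\[
\int|G_s-G_\rho|\,\psi\,d\gamma\le4\theta\ell\int G_\rho\psi\,d\gamma+2e^{-\ell}.
\]
\end{lemma}

\begin{proof}
Put $F(t)=\int G_t\psi\,d\gamma$. Let $X,X'$ be as in \eqref{eq:hyper} and let $W\sim\gamma$ be independent of them. The vectors $\sqrt\rho\,W+\sqrt{1-\rho}\,X$ and $\sqrt\rho\,W+\sqrt{1-\rho}\,X'$ have correlation $s$. Evaluate $G$ at the first and $\psi$ at the second. The product has expectation $F(s)$. If $\bar G$ and $\bar\psi$ are the conditional expectations of the two factors given $W$, then $\E\bar G\bar\psi=F(\rho)$.

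Apply \eqref{eq:hyper} conditionally on $W$, and use $t^{1+\theta}\le t\le t^{1-\theta}$ on $[0,1]$. This gives
\[
\E(\bar G\bar\psi)^{1/(1-\theta)}\le F(s)\le\E(\bar G\bar\psi)^{1/(1+\theta)}.
\]
With $p=F(\rho)$, Jensen's inequality and $\theta\le1/2$ yield
\[
p^{1+2\theta}\le p^{1/(1-\theta)}\le F(s)\le p^{1/(1+\theta)}\le p^{1-\theta}.
\]
If $p\ge e^{-2\ell}$, then $1-4\theta\ell\le F(s)/p\le e^{2\theta\ell}\le1+4\theta\ell$. Otherwise both $p$ and $F(s)$ lie in $[0,e^{-\ell}]$. In either case
\[
|F(s)-F(\rho)|\le4\theta\ell F(\rho)+e^{-\ell}.
\]
Apply this bound with $\psi1_{\{G_s>G_\rho\}}$ and with $\psi1_{\{G_s\le G_\rho\}}$ in place of $\psi$, and add.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Both sides are continuous in $L^2(\mu)$ as functions of the $[0,1]$-valued $G$ and $\varphi$. We may therefore assume that these are smooth, compactly supported functions of finitely many normalized Karhunen--Lo\`eve coordinates, and work on $(\R^n,\gamma)$.

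Write $\rho=\rho_{k-1}$, $\rho'=\rho_{k+1}$, $a=a_k$ and $h=1-\delta^{1/T}$. Then $h\ell\le10^{-4}$, and
\[
\rho'-\rho\le2h(1-\rho),\qquad1-\rho'=(1-h)^2(1-\rho),\qquad1-a\ge\rho_{k+1}-\rho_k=h(1-h)(1-\rho).
\]
Consequently
\begin{equation}\label{eq:prefactor}
\frac{\rho'-\rho}{\sqrt{(1-\rho')(1-a)}}\le3\sqrt h.
\end{equation}
Put $v=u(1-u)$ and $V=\int G_\rho v\,d\gamma$. Since $\rho_k=a\rho'$, we have $\int G_{\rho_k}\varphi\,d\gamma=\int G_{\rho'}u\,d\gamma$. As $2u-u^2=u+v$, the claim is equivalent to
\begin{equation}\label{eq:goal}
\int(G_{\rho'}-G_\rho)\,u\,d\gamma\le V+3e^{-\ell}.
\end{equation}
We split $u$ as
\[
u=(1-2u)v+\chi,\qquad\chi=3u^2-2u^3,\qquad\nabla\chi=6v\nabla u.
\]
The first part is bounded by $v$, and the gradient of the second carries the factor $v$.

\textbf{Step 1: The first part.}
For $s\in[\rho,\rho']$, Lemma~\ref{lem:time} applies with $\theta\le2h$ and gives
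\begin{equation}\label{eq:first}
\int|G_s-G_\rho|\,v\,d\gamma\le8h\ell V+2e^{-\ell}.
\end{equation}
With $s=\rho'$, this bounds the contribution of $(1-2u)v$ to \eqref{eq:goal}. It also shows that $\int G_sv\,d\gamma\le2V+2e^{-\ell}$ for all $s\in[\rho,\rho']$.

\textbf{Step 2: The second part.}
Since $U_{e^{-t}}$ is the Ornstein--Uhlenbeck semigroup, Gaussian integration by parts gives
\[
\int(G_{\rho'}-G_\rho)\chi\,d\gamma=\int_\rho^{\rho'}\frac1s\int\nabla G_s\cdot\nabla\chi\,d\gamma\,ds.
\]
Lemma~\ref{lem:gradient}, applied to $\varphi$, shows that $|\nabla\chi|\le6v(1-a)^{-1/2}$. Apply the same lemma to $G$, and then use Step 1 and \eqref{eq:prefactor}:
\begin{align*}
\int(G_{\rho'}-G_\rho)\chi\,d\gamma
&\le\frac6{\sqrt{(1-\rho')(1-a)}}\int_\rho^{\rho'}\!\!\int\big(2\sqrt\ell\,G_s+e^{-\ell}\big)v\,d\gamma\,ds\\
&\le18\sqrt{h\ell}\,\big(4V+5e^{-\ell}\big)\ \le\ 0.72\,V+0.9\,e^{-\ell}.
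\end{align*}
Adding \eqref{eq:first}, in which $8h\ell\le0.0008$, proves \eqref{eq:goal}.
\end{proof}

\section{Proofs for the sampling bounds}

\subsection*{Proof of Proposition~\ref{prop:iid}}
(i) Let $R=e^D$ and $f=f_B$. With respect to $\mu\otimes\pi$, the law $Q_f$ has the density
\[
q(x,y)=M\,\E\frac{e^{-f(x,y)}}{e^{-f(x,y)}+\Sigma},\qquad\Sigma=\sum_{j=2}^Me^{-f(x^j,y)},
\]
where the expectation is over $x^2,\dots,x^M$. Both $q(\cdot,y)$ and $r(\cdot,y)$ are probability densities. Suppose that $Q_f\ne\lambda$. By \eqref{eq:kkt} there is then a $y$ for which $q<r$ at some point with $f=0$, and $q>r$ at some point with $f=B$.

Let $\bar\Sigma=\E\Sigma$ for this $y$. At the first point, Jensen's inequality gives $M/(1+\bar\Sigma)<R$, and hence $\bar\Sigma\ge M/(2R)$. The summands of $\Sigma$ are independent and lie in $[0,1]$, so Chernoff's bound gives $\Prob(\Sigma\le\bar\Sigma/2)\le e^{-\bar\Sigma/8}$. At the second point we obtain
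\[
\frac1R<\frac{2Me^{-B}}{\bar\Sigma}+Me^{-\bar\Sigma/8}\le4Re^{-B}+Me^{-M/(16R)}\le\frac1{5R}+\frac1{2R},
\]
a contradiction. The last inequality uses $te^{-t/32}\le12$ with $t=M/R\ge128(1+D)$.

The density of $Q_L$ is $Mr\,\E(r+\sum_{j\ge2}r(x^j,y))^{-1}$. For fixed $y$, its ratio to $r$ is a strictly decreasing function of $r$. It can equal one almost everywhere only if $r(\cdot,y)$ is constant.

(ii) We have $Q_w\le M(\mu\otimes\pi)$. Test with the set $\{r>M\}$. \qed

\subsection*{Proof of Corollary~\ref{cor:lip}}
After whitening the data, $\Gamma$ is the identity. Let $p(y|x)$ and $p(y)$ be the conditional and marginal densities of $y$. Let $q$ be the Gaussian density with mean $A(0)$ and covariance $1+\kappa$ times the identity. Maximizing over $y$ gives
\[
\log\frac{p(y|x)}{q(y)}\le\frac m2\log(1+\kappa)+\frac{|A(x)-A(0)|^2}{2\kappa}\le\frac m2\log(1+\kappa)+\frac{\|x\|^2}{2\tr\mathcal C}.
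\]
The variable $\|x\|^2/\tr\mathcal C$ is a convex combination of $\chi^2_1$ variables, so $\E\exp(\|x\|^2/(4\tr\mathcal C))\le\sqrt2$. Also $\E^\pi[q(y)/p(y)]=1$. Since $r=p(y|x)/p(y)$, two applications of Markov's inequality give
\[
I_\eta\le\frac m2\log(1+\kappa)+3\log\frac3\eta.
\]
Take $\eta=\varepsilon/(5T)$ and put $J=m\log(2+\kappa)+\log(1/\varepsilon)\ge1$. Then $\log(1/\delta)\le2J$ and $T\le3CJ^2$. It follows that $I_\eta+\log(1/\eta)\le(13+4\log(45C))J$, so \eqref{eq:T} holds for large $C$.

Finally, a measurement generated from $x_{1-\delta}$ forms with $x_{1-\delta}$ a pair of law $\lambda$. Comparing it with $y$, conditionally on $(x,x_{1-\delta})$, gives
\[
\TV(\lambda_{1-\delta},\lambda)\le\tfrac12\E|A(x)-A(x_{1-\delta})|\le\sqrt{\kappa\delta}\le\varepsilon.
\]
Now apply Theorem~\ref{thm:main}. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}
(i) The law of $(z_k,y)$ is at most the sum of the laws of $(z^1,y)$ and $(z^2,y)$. The proposals preserve $\mu\otimes\pi$, so $\hat\lambda\le2^T(\mu\otimes\pi)$ by induction. Test with $\{r>2^T\}$.

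(ii) \textbf{Step 1: The problem.}
Let $\mu$ be standard Gaussian on $\R^n$ and let $K=\lfloor\log_4(1/\delta)\rfloor\ge1$. The measurement is $y=(i,\vartheta_1,\dots,\vartheta_n)$. The scale $i$ is uniform on $\{1,\dots,K\}$ and independent of $x$. Given $(x,i)$, the phases $\vartheta_l\in[0,2\pi)$ are independent, with densities $1+\cos(2^ix_l-\vartheta_l)$ relative to the uniform law. Given $i$ alone, they are independent with densities $1+e^{-4^i/2}\cos\vartheta_l$. Hence $r\le(2/(1-e^{-2}))^n\le e^n$.

Consider the test function
\[
\psi(z,y)=\frac1n\sum_{l=1}^n\cos(2^iz_l-\vartheta_l)\in[-1,1].
\]
Integrating over the phases first, we find
\[
\int\psi\,d\lambda_\rho=\tfrac12\E\,e^{-4^i(1-\rho)}.
\]
This exceeds $0.18$ for $\rho=1-\delta$ and is below $0.01$ for $\rho=0$. A scheme with error at most $1/20$ therefore has $\E\psi(z_T,y)\ge0.08$.

\textbf{Step 2: The gain from one choice.}
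Put $b_k=a_{k+1}\cdots a_T$, with $b_T=1$, and $v_k=1-b_k^2$. Define
\[
\psi_k(z,y)=U_{b_k}\psi(z,y)=\frac{e^{-4^iv_k/2}}n\sum_{l=1}^n\cos(2^ib_kz_l-\vartheta_l).
\]
Then $\psi_T=\psi$ and $\E\psi_0(z_0,y)\le0.01$. Condition on $y$ and on the first $k-1$ steps. The values $\psi_k(z^1,y)$ and $\psi_k(z^2,y)$ are then independent with mean $\psi_{k-1}(z_{k-1},y)$. Since $b_k^2(1-a_k^2)=v_{k-1}-v_k$, their variance is at most $g_{k,i}^2/n$, where
\[
g_{k,i}=e^{-4^iv_k/2}\min\big\{1,\ 2^i\sqrt{v_{k-1}-v_k}\big\}.
\]
The expected maximum of two independent copies of a random variable exceeds its mean by at most its standard deviation. Summing over the steps gives
\begin{equation}\label{eq:gain}
0.07\le\frac1{K\sqrt n}\sum_{k=1}^T\sum_{i=1}^Kg_{k,i}.
\end{equation}

\textbf{Step 3: Summation over the scales.}
Let $\beta_k=\log\frac{v_{k-1}+\delta}{v_k+\delta}\ge0$, so that $\sum_k\beta_k\le\log(2/\delta)\le4K$. Fix $k$ and put $t_i=4^i(v_k+\delta)$. Since $4^i\delta\le1$,
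\[
g_{k,i}\le\sqrt e\,e^{-t_i/2}\min\Big\{1,\sqrt{t_i(e^{\beta_k}-1)}\Big\}.
\]
The $t_i$ form a geometric sequence with ratio $4$. If $\beta_k\le1$, then $\sum_ig_{k,i}\le C\sqrt{\beta_k}\sum_i\sqrt{t_i}\,e^{-t_i/2}\le C\sqrt{\beta_k}$. If $\beta_k>1$, the terms with $t_i<e^{-\beta_k}$ or $t_i>1$ have a bounded sum, and at most $1+\beta_k$ terms remain. In both cases $\sum_ig_{k,i}\le C(\sqrt{\beta_k}+\beta_k)$. By \eqref{eq:gain} and the Cauchy--Schwarz inequality,
\[
0.07\sqrt n\le C\big(\sqrt{T/K}+1\big).
\]
For $n$ above an absolute constant this gives $T\ge cnK$, which proves the claim. \qed

\section{Proofs for the data-driven results}

\subsection*{Proof of Lemma~\ref{lem:erm}}
Each summand of $\Phi_{M,N}(f)$ lies in $[-B,B]$, and $f$ is evaluated at $N(M+1)$ points in total. Round these values down to multiples of $B/N$. This changes each summand by at most $2B/N$. The rounded values are determined by $N^2(M+1)$ comparisons of the form $f(\zeta)\ge t$. By Sauer's lemma they take at most $\mathcal K=(N^2(M+1)+1)^d$ patterns as $f$ ranges over $\F$. Symmetrization and the maximal inequality for finitely many Rademacher sums give
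\[
\E\sup_{f\in\F}|\Phi_{M,N}(f)-\Phi_M(f)|\le2B\sqrt{\frac{2\log(2\mathcal K)}N}+\frac{4B}N.
\]
The difference $\Phi_M(\hat f)-\inf_\F\Phi_M$ is at most twice this supremum plus $B/N$. \qed

\subsection*{Proof of Theorem~\ref{thm:consistency}}
Apply Theorem~\ref{thm:main} conditionally on the training data. Jensen's inequality and Lemma~\ref{lem:erm} with $M=2$ then give \eqref{eq:finite}.

For the second claim, fix $\delta$ with $\TV(\lambda_{1-\delta},\lambda)\le\varepsilon/3$. Since $I<\infty$, the variable $(\log r)_+$ is $\lambda$-integrable, and so $D\,\lambda(\log r>D)\to0$ as $D\to\infty$. This implies $\eta I_\eta\to0$ as $\eta\to0$. Indeed, this is clear if $I_\eta$ stays bounded, and otherwise $\eta I_\eta\le I_\eta\,\lambda(\log r>I_\eta/2)\to0$. We can therefore choose $\eta$ such that the smallest $T$ satisfying \eqref{eq:T} has $5T\eta\le\varepsilon/3$. Set $B=1/\eta$.

As in the proof of Theorem~\ref{thm:ensemble}, each $\Phi^{(k)}$ is continuous in $L^1$ of a finite Borel measure on $H\times\R^m$. Continuous $[0,B]$-valued functions of finitely many coordinates are dense in $\F_B$ for this norm, by martingale convergence and Lusin's theorem. Clipped ReLU networks with rational weights approximate such functions uniformly on compact sets of these coordinates, and hence in $L^1$. So one sufficiently large architecture has $\frac12\sum_k\mathcal A_k\le(\varepsilon/3)^2$. Its pseudo-dimension is finite. Let $N\to\infty$ in \eqref{eq:finite}. \qed

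\begin{thebibliography}{99}

\bibitem{AMZ} S. Agrawal, V. Mirrokni and M. Zadimoghaddam, \emph{Proportional allocation: simple, distributed, and diverse matching with high entropy}, ICML, 2018.

\bibitem{AB} M. Anthony and P. L. Bartlett, \emph{Neural Network Learning: Theoretical Foundations}, Cambridge University Press, 1999.

\bibitem{Artstein} Z. Artstein, \emph{Distributions of random sets and random selections}, Israel J. Math. 46 (1983).

\bibitem{Benton} J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis, \emph{Nearly $d$-linear convergence bounds for diffusion models via stochastic localization}, ICLR, 2024.

\bibitem{BP} A. Block and Y. Polyanskiy, \emph{The sample complexity of approximate rejection sampling with applications to smoothed online learning}, COLT, 2023.

\bibitem{Border} K. C. Border, \emph{Implementation of reduced form auctions: a geometric approach}, Econometrica 59 (1991).

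\bibitem{Borell} C. Borell, \emph{Positivity improving operators and hypercontractivity}, Math. Z. 180 (1982).

\bibitem{CD} S. Chatterjee and P. Diaconis, \emph{The sample size required in importance sampling}, Ann. Appl. Probab. 28 (2018).

\bibitem{CCDR} F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin, \emph{High-accuracy sampling for diffusion models and log-concave distributions}, preprint, 2026.

\bibitem{Chen23} S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. R. Zhang, \emph{Sampling is as easy as learning the score}, ICLR, 2023.

\bibitem{Cotter} S. L. Cotter, G. O. Roberts, A. M. Stuart and D. White, \emph{MCMC methods for functions: modifying old algorithms to make them faster}, Statist. Sci. 28 (2013).

\bibitem{Hadar} U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz, \emph{Communication complexity of estimating correlations}, STOC, 2019.

\bibitem{Hu} Z. Hu et al., \emph{Towards optimal multi-draft speculative decoding}, ICLR, 2025.

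\bibitem{SVDD} X. Li et al., \emph{Derivative-free guidance in continuous and discrete diffusion models with soft value-based decoding}, preprint, 2024.

\bibitem{MaCollins} Z. Ma and M. Collins, \emph{Noise contrastive estimation and negative sampling for conditional models: consistency and statistical efficiency}, EMNLP, 2018.

\bibitem{Miller} B. K. Miller, C. Weniger and P. Forr\'e, \emph{Contrastive neural ratio estimation for simulation-based inference}, arXiv:2210.06170.

\bibitem{Nelson} E. Nelson, \emph{The free Markoff field}, J. Funct. Anal. 12 (1973).

\bibitem{ODonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.

\bibitem{DDCM} G. Ohayon, H. Manor, T. Michaeli and M. Elad, \emph{Compressed image generation with denoising diffusion codebook models}, ICML, 2025.

\bibitem{QGU} Z. Qu, A. Galichon and J. Ugander, \emph{On Sinkhorn's algorithm and choice modeling}, preprint, 2023.

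\bibitem{Rainforth} T. Rainforth, R. Cornish, H. Yang, A. Warrington and F. Wood, \emph{On nesting Monte Carlo estimators}, ICML, 2018.

\bibitem{ReevesPfister} G. Reeves and H. D. Pfister, \emph{Information-theoretic proofs for diffusion sampling}, preprint, 2025.

\bibitem{Rhodes} B. Rhodes, K. Xu and M. U. Gutmann, \emph{Telescoping density-ratio estimation}, NeurIPS, 2020.

\bibitem{RiouDurand} L. Riou-Durand and N. Chopin, \emph{Noise contrastive estimation: asymptotics, comparison with MC-MLE}, arXiv:1801.10381.

\bibitem{SHT} F. Schneider, T. Helin and L. Taghizadeh, \emph{A convex approximation framework for neural likelihood-based Bayesian inverse problems}, arXiv:2607.06252.

\bibitem{Skare} \O. Skare, E. B\o lviken and L. Holden, \emph{Improved sampling-importance resampling and reduced bias importance sampling}, Scand. J. Statist. 30 (2003).

\bibitem{ThomasPal} R. K. Thomas and A. Pal, \emph{Global resolution: optimal multi-draft speculative sampling via convex minimization}, preprint, 2025.

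\end{thebibliography}

\end{document}
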